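# A Short Proof of Strong Convergence of a Generalized Viscosity Implicit Rule in Hilbert Space

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short proof of the strong convergence theorem of Postolache, Nandal and Chugh (*Mathematics* **2019**, *7*, 773) for a viscosity implicit rule built from finitely many nonexpansive mappings and two maximal monotone operators in a real Hilbert space. As in that theorem, a common solution exists, the viscosity coefficients $\alpha_n$ tend to zero and have divergent sum, the relaxation parameters stay away from $0$ and $1$, and the resolvent parameters stay away from $0$. We examine only the steps at which the distance to the intended limit drops by at most $\delta\alpha_n$, where $\delta>0$ is fixed. At these steps, one inequality yields both boundedness and the final estimate. No preliminary bound on the iterates, recursive inequality lemma, or division into monotone and nonmonotone cases is needed. The proof also allows the weights of the implicit step to be arbitrary in $[0,1]$.

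**Keywords:** viscosity implicit rule; nonexpansive mapping; maximal monotone operator; strong convergence; forward-backward splitting

**MSC:** 47H05; 47H09; 47H10; 47J25

## 1. Introduction

Many feasibility and optimization problems ask for a point that is both a fixed point of several nonexpansive mappings and a zero of some monotone operators. Halpern's iteration [1] and Moudafi's viscosity method [2] are standard ways to approximate such a point in norm.

Implicit versions of these methods are modeled on the midpoint rule for differential equations. Xu, Alghamdi and Shahzad [3] studied a viscosity midpoint rule, and Ke and Ma [4] allowed other points of the segment joining $x_n$ and $x_{n+1}$. In 2019, Postolache, Nandal and Chugh [5] proved strong convergence of such a rule for finitely many nonexpansive mappings and two maximal monotone operators. Their proof quotes eight lemmas. It bounds the iterates by induction, obtains a recursion for the squared error by solving a quadratic inequality, and treats two cases by means of the lemmas of Xu [6] and Maingé [7].

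Several general tools shorten proofs of this kind. Saejung and Yotkaew [8] and He and Yang [9] placed the case distinction inside lemmas on real sequences. Aoyama and Kohsaka [10] proved an abstract convergence theorem for explicit viscosity iterations. Recently, Barros et al. [11] (Lemma 3.1) used another scalar descent lemma for Halpern iterations in $\mathbb R^n$. Sulaver [12] treated a different implicit scheme, whose weights may approach zero, by a bound on the iterates, a recursion and two cases. These approaches still pass through a recursive estimate for the error and a separate argument about real sequences.

In this paper, we prove the theorem of [5] directly. With $x^*$ the intended limit and $\delta>0$ fixed, we consider only the indices satisfying
$$\|x_n-x^*\|\le \|x_{n+1}-x^*\|+\delta\alpha_n .$$
The term $\delta\alpha_n$ is large enough to guarantee infinitely many such indices, so there is only one case. It is also small enough to leave just $\delta$ after division by $\alpha_n$, so no recursion has to be iterated. Moreover, at these indices the whole segment $[x_n,x_{n+1}]$ lies within distance $\|x_{n+1}-x^*\|+\delta\alpha_n$ of $x^*$, so the implicit step requires no computation.

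The closest earlier idea is Maingé's passage to the last index at which the error increases [7], which corresponds to $\delta=0$. The observation that a nonnegative sequence cannot keep decreasing by $\delta\alpha_n$ when $\sum\alpha_n=\infty$ is familiar from subgradient methods. Our contribution is the combination of these two devices in the proof of Theorem 1. We know of no other proof of the theorem of [5], and our claim of simplicity is relative to that proof and to the approaches just described.

## 2. Preliminaries

Throughout, $H$ is a real Hilbert space, $I$ is the identity, and $\operatorname{Fix}(T)$ is the set of fixed points of $T$. We write $\to$ for strong and $\rightharpoonup$ for weak convergence.

**Definition 1.** A mapping $T:H\to H$ is

1. *nonexpansive* if $\|Tu-Tv\|\le\|u-v\|$ for all $u,v$;
2. a *contraction* with coefficient $k\in(0,1)$ if $\|Tu-Tv\|\le k\|u-v\|$ for all $u,v$;
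3. *$\theta$-inverse strongly monotone* ($\theta$-ism), where $\theta>0$, if $\langle Tu-Tv,u-v\rangle\ge\theta\|Tu-Tv\|^2$ for all $u,v$.

An operator $B:H\to2^H$ is *monotone* if $\langle u'-v',u-v\rangle\ge0$ whenever $u'\in Bu$ and $v'\in Bv$. It is *maximal monotone* if, in addition, it has no proper monotone extension.

Besides Banach's contraction principle and the weak sequential compactness of closed balls, we use the following textbook facts [13].

- If $B$ is maximal monotone and $\rho>0$, the resolvent $J^B_\rho=(I+\rho B)^{-1}$ is a nonexpansive mapping of $H$ into itself, and $\operatorname{Fix}(J_\rho^B)=B^{-1}0$.
- The fixed point set of a nonexpansive mapping of $H$ into itself is closed and convex.
- The projection $P_D$ onto a nonempty closed convex set $D$ is nonexpansive and satisfies
$$\langle u-P_Du,\;q-P_Du\rangle\le0\qquad(u\in H,\ q\in D).\tag{1}$$

We need one lemma, which is not new. It combines the strong nonexpansiveness of averaged mappings and resolvents [14,15] with Browder's demiclosedness principle [16] and its analogue for maximal monotone operators. We prove it in full.

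**Lemma 1.** *Let $\{F_n\}$ be given in one of the following ways:*

*(a) $F_n=(1-\gamma_n)I+\gamma_nT$, where $T$ is nonexpansive, $T0=0$, $\gamma_n\in(0,1)$ and $\liminf\gamma_n(1-\gamma_n)>0$;*

*(b) $F_n=J^B_{\rho_n}$, where $B$ is maximal monotone, $0\in B0$, $\rho_n>0$ and $\liminf\rho_n>0$.*

*Suppose that $\{w_n\}$ is bounded, $w_n\rightharpoonup q$ and $\|w_n\|-\|F_nw_n\|\to0$. Then $F_nw_n\rightharpoonup q$. Moreover, $Tq=q$ in (a), and $0\in Bq$ in (b).*

**Proof.** Put $f_n=F_nw_n$. By boundedness, $D_n:=\|w_n\|^2-\|f_n\|^2\to0$.

(a) Since $\|Tw_n\|\le\|w_n\|$,
$$D_n=\gamma_n\big(\|w_n\|^2-\|Tw_n\|^2\big)+\gamma_n(1-\gamma_n)\|w_n-Tw_n\|^2\ge\gamma_n(1-\gamma_n)\|w_n-Tw_n\|^2 .$$
Hence $w_n-Tw_n\to0$, and so $f_n\rightharpoonup q$. Also $e_n:=(Tw_n-Tq)-(w_n-q)\to q-Tq$. Thus
$$0\ge\|Tw_n-Tq\|^2-\|w_n-q\|^2=\|e_n\|^2+2\langle e_n,w_n-q\rangle\to\|q-Tq\|^2 ,$$
which gives $Tq=q$.

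(b) We have $b_n:=(w_n-f_n)/\rho_n\in Bf_n$ and $0\in B0$, so $\langle w_n-f_n,f_n\rangle\ge0$. Therefore
$$D_n=\|w_n-f_n\|^2+2\langle w_n-f_n,f_n\rangle\ge\|w_n-f_n\|^2 .$$
Hence $f_n\rightharpoonup q$ and $b_n\to0$. Whenever $v'\in Bv$,
$$0\le\langle b_n-v',f_n-v\rangle\to\langle 0-v',q-v\rangle .$$
Maximality gives $0\in Bq$. □

## 3. Main Results

The following is Theorem 1 of [5], except that the condition $\{\lambda_n\}\subset[a,b]\subset(0,1)$ is relaxed to $\{\lambda_n\}\subset[0,1]$.

**Theorem 1.** *Let $T_1,\dots,T_m,V:H\to H$ be nonexpansive, let $B_1,B_2:H\to2^H$ be maximal monotone, and let $g:H\to H$ be a contraction with coefficient $k\in(0,1)$. Assume that*
$$\Gamma:=\bigcap_{i=1}^m\operatorname{Fix}(T_i)\cap\operatorname{Fix}(V)\cap B_1^{-1}0\cap B_2^{-1}0\ne\emptyset .$$
*Take $\lambda_n\in[0,1]$, $\alpha_n,\beta_n,\gamma_n^i\in(0,1)$ and $\rho_n,\mu_n>0$ such that*

*(i) $\alpha_n\to0$ and $\sum_n\alpha_n=\infty$;*

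*(ii) $0<\liminf\beta_n\le\limsup\beta_n<1$;*

*(iii) $0<\liminf\gamma^i_n\le\limsup\gamma^i_n<1$ for $i=1,\dots,m$;*

*(iv) $\liminf\rho_n>0$ and $\liminf\mu_n>0$.*

*Write $V_n=(1-\beta_n)I+\beta_nV$ and $T_i^n=(1-\gamma_n^i)I+\gamma_n^iT_i$. Then, for every $x_0\in H$, the rule*
$$\begin{cases}z_n=\lambda_nx_n+(1-\lambda_n)x_{n+1},\\ y_n=\alpha_ng(x_n)+(1-\alpha_n)J^{B_2}_{\mu_n}V_nz_n,\\ x_{n+1}=J^{B_1}_{\rho_n}T_m^n\cdots T_1^ny_n\end{cases}\tag{2}$$
*determines a unique sequence $\{x_n\}$, and this sequence converges strongly to the unique fixed point $x^*\in\Gamma$ of $P_\Gamma g$.*

**Proof.** Given $x_n$, the rule (2) is a fixed point equation for $x_{n+1}$ with Lipschitz constant at most $(1-\alpha_n)(1-\lambda_n)<1$, so it has exactly one solution. Since $\Gamma$ is closed and convex, $P_\Gamma g$ is a contraction, and $x^*$ exists and is unique.

Move the origin to $x^*$. That is, replace $x_n,y_n,z_n$ by their differences with $x^*$, each $G\in\{T_i,V,g\}$ by $G(\cdot+x^*)-x^*$, and $B_j$ by $B_j(\cdot+x^*)$. This preserves (2) and the hypotheses, so we may assume $x^*=0$. Then $V_n$, the $T_i^n$ and both resolvents fix $0$, and hence do not increase norms. By (1),
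$$\langle g(0),q\rangle\le0\qquad(q\in\Gamma).\tag{3}$$
Put $s_n=J^{B_2}_{\mu_n}V_nz_n$. Fix $\delta>0$ and define
$$\mathcal N=\{n:\ \|x_n\|\le\|x_{n+1}\|+\delta\alpha_n\}.$$

**Step 1. Reduction to $\mathcal N$.** For $n\notin\mathcal N$, we have $\|x_{n+1}\|<\|x_n\|-\delta\alpha_n$. As $\sum\alpha_n=\infty$, this cannot hold for all large $n$, so $\mathcal N$ is infinite. For $n\ge\min\mathcal N$, let $j$ be the largest element of $\mathcal N$ with $j\le n$. Then $\|x_{n+1}\|\le\|x_{j+1}\|\le\|y_j\|$, and $j\to\infty$ as $n\to\infty$. Hence
$$\limsup_{n\to\infty}\|x_n\|\le L:=\limsup_{n\in\mathcal N}\|y_n\|.\tag{4}$$

**Step 2. An inequality on $\mathcal N$.** Let $n\in\mathcal N$. Both $x_n$ and $x_{n+1}$ have norm at most $\|x_{n+1}\|+\delta\alpha_n$, and so does their convex combination $z_n$. Thus
$$\max\{\|x_n\|,\|z_n\|\}\le\|x_{n+1}\|+\delta\alpha_n\le\|y_n\|+\delta\alpha_n.\tag{5}$$
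Since $\|s_n\|\le\|z_n\|$, it follows that
$$\|y_n-\alpha_ng(0)\|\le k\alpha_n\|x_n\|+(1-\alpha_n)\|z_n\|\le\big(1-(1-k)\alpha_n\big)\|y_n\|+\delta\alpha_n .$$
By the Cauchy–Schwarz inequality,
$$\|y_n\|^2-\alpha_n\langle g(0),y_n\rangle\le\big(1-(1-k)\alpha_n\big)\|y_n\|^2+\delta\alpha_n\|y_n\| .$$
Cancelling $\|y_n\|^2$ and dividing by $\alpha_n$, we obtain
$$(1-k)\|y_n\|^2\le\langle g(0),y_n\rangle+\delta\|y_n\|\qquad(n\in\mathcal N).\tag{6}$$
In particular, $\|y_n\|\le(\|g(0)\|+\delta)/(1-k)$ on $\mathcal N$. By (5), $x_n$, $z_n$, $s_n$ and $g(x_n)$ are also bounded on $\mathcal N$. Hence $y_n-s_n=\alpha_n(g(x_n)-s_n)\to0$ along $\mathcal N$.

**Step 3. Passage to the limit.** Pass to a subsequence of $\mathcal N$ along which $\|y_n\|\to L$ and $z_n\rightharpoonup q$ for some $q\in H$. Then $\|s_n\|\to L$ as well. By (2) and (5),
$$\|s_n\|\le\|V_nz_n\|\le\|z_n\|\le\|x_{n+1}\|+\delta\alpha_n$$
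and
$$\|x_{n+1}\|\le\|T_m^n\cdots T_1^ny_n\|\le\dots\le\|T_1^ny_n\|\le\|y_n\| .$$
So every norm in these two lines tends to $L$. By (ii)–(iv), we can therefore apply Lemma 1 to each factor of (2) in turn.

Applied to $V_n$ and then to $J^{B_2}_{\mu_n}$, the lemma gives $Vq=q$, $0\in B_2q$ and $s_n\rightharpoonup q$. Hence $y_n\rightharpoonup q$. Applied next to $T_1^n,\dots,T_m^n$ and $J^{B_1}_{\rho_n}$, it gives $T_iq=q$ for all $i$ and $0\in B_1q$. Thus $q\in\Gamma$, and (6) and (3) yield
$$(1-k)L^2\le\langle g(0),q\rangle+\delta L\le\delta L .$$
By (4), $\limsup\|x_n\|\le L\le\delta/(1-k)$. Since $\delta>0$ was arbitrary, $x_n\to0=x^*$. □

**Remark 1.** Once the sequence is defined, the weights $\lambda_n$ enter only through (5). Thus the same proof covers the explicit rule $\lambda_n\equiv1$, the rule $\lambda_n\equiv0$, and any variation between them.

## 4. Applications

Two applications from [5] also hold for arbitrary weights in $[0,1]$.

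### 4.1. Monotone Inclusion and Fixed Point Problem

**Theorem 2.** *Let $T_i$, $T_i^n$, $g$, $\alpha_n$, $\gamma_n^i$ and $\lambda_n$ be as in Theorem 1, with (i) and (iii) in force. Let $S:H\to H$ be $\theta$-ism, let $B$ be maximal monotone, and assume that*
$$\Gamma:=\bigcap_{i=1}^m\operatorname{Fix}(T_i)\cap(S+B)^{-1}0\neq\emptyset .$$
*Let $r_n\in(0,2\theta)$ satisfy $0<\liminf r_n\le\limsup r_n<2\theta$. Then, for every $x_0\in H$, the sequence given by*
$$\begin{cases}z_n=\lambda_nx_n+(1-\lambda_n)x_{n+1},\\ y_n=\alpha_ng(x_n)+(1-\alpha_n)J^B_{r_n}(z_n-r_nSz_n),\\ x_{n+1}=T_m^n\cdots T_1^ny_n\end{cases}$$
*converges strongly to the unique fixed point of $P_\Gamma g$.*

**Proof.** Fix $p\in\Gamma$. Set $\tilde Sx=Sx-Sp$ and $\tilde Bx=Bx+Sp$, so that $\tilde S$ is $\theta$-ism and $\tilde B$ is maximal monotone.

We use the well-known fact that $S$ is constant on $(S+B)^{-1}0$. Indeed, if $-Sq\in Bq$, then monotonicity of $B$ gives
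$$\theta\|Sq-Sp\|^2\le\langle Sq-Sp,q-p\rangle\le0 .$$
Consequently, $(S+B)^{-1}0=\tilde S^{-1}0\cap\tilde B^{-1}0$. The definition of the resolvent also gives $J_r^{\tilde B}(I-r\tilde S)=J^B_r(I-rS)$ for $r>0$.

The mapping $V=I-2\theta\tilde S$ has fixed point set $\tilde S^{-1}0$. It is nonexpansive because
$$\|Vu-Vv\|^2=\|u-v\|^2-4\theta\big(\langle Su-Sv,u-v\rangle-\theta\|Su-Sv\|^2\big).$$
Now apply Theorem 1 with this $V$ and with $\beta_n=r_n/(2\theta)$, $B_2=\tilde B$, $\mu_n=r_n$, $B_1=0$ and $\rho_n=1$. □

**Remark 2.** Theorem 2 contains [5] (Theorem 4). The substitution made there uses $S$ and $B$ without the shift by $Sp$. It leads to the set $S^{-1}0\cap B^{-1}0$, which can be smaller than $(S+B)^{-1}0$. The shift completes that deduction.

### 4.2. Convex Minimization Problem

**Theorem 3.** *Let $f:H\to\mathbb R$ be convex and differentiable with $1/\theta$-Lipschitz gradient, where $\theta>0$. Let $h:H\to(-\infty,\infty]$ be proper, convex and lower semicontinuous, and suppose that the set $\Gamma$ of minimizers of $f+h$ is nonempty. With $g$, $\alpha_n$, $\lambda_n$ and $r_n$ as in Theorem 2, for every $x_0\in H$ the sequence*
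$$x_{n+1}=\alpha_ng(x_n)+(1-\alpha_n)J^{\partial h}_{r_n}(I-r_n\nabla f)\big(\lambda_nx_n+(1-\lambda_n)x_{n+1}\big)$$
*converges strongly to the unique fixed point of $P_\Gamma g$.*

**Proof.** Under these assumptions, $\nabla f$ is $\theta$-ism (the Baillon–Haddad theorem), $\partial h$ is maximal monotone, and $\Gamma=(\nabla f+\partial h)^{-1}0$; see [13]. Apply Theorem 2 with $S=\nabla f$, $B=\partial h$, $m=1$, $T_1=I$ and $\gamma_n^1=1/2$. □

## 5. Concluding Remarks

The theorem of Postolache, Nandal and Chugh [5] follows from inequality (6), which is needed only on the index set $\mathcal N$, and one elementary lemma. Inequality (6) replaces the inductive bound, the quadratic inequality and the recursion in the original proof. The definition of $\mathcal N$ replaces the case distinction and both lemmas on real sequences. The argument never has to establish $x_{n+1}-x_n\to0$ as an intermediate step, and it needs no restriction on $\lambda_n\in[0,1]$. It is qualitative and gives no rate of convergence.

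## References

1. Halpern, B. Fixed points of nonexpanding maps. *Bull. Am. Math. Soc.* **1967**, *73*, 957–961.
2. Moudafi, A. Viscosity approximation methods for fixed-points problems. *J. Math. Anal. Appl.* **2000**, *241*, 46–55.
3. Xu, H.K.; Alghamdi, M.A.; Shahzad, N. The viscosity technique for the implicit midpoint rule of nonexpansive mappings in Hilbert spaces. *Fixed Point Theory Appl.* **2015**, *2015*, 41.
4. Ke, Y.; Ma, C. The generalized viscosity implicit rules of nonexpansive mappings in Hilbert spaces. *Fixed Point Theory Appl.* **2015**, *2015*, 190.
5. Postolache, M.; Nandal, A.; Chugh, R. Strong convergence of a new generalized viscosity implicit rule and some applications in Hilbert space. *Mathematics* **2019**, *7*, 773.
6. Xu, H.K. Iterative algorithms for nonlinear operators. *J. Lond. Math. Soc.* **2002**, *66*, 240–256.
7. Maingé, P.E. Strong convergence of projected subgradient methods for nonsmooth and nonstrictly convex minimization. *Set-Valued Anal.* **2008**, *16*, 899–912.
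8. Saejung, S.; Yotkaew, P. Approximation of zeros of inverse strongly monotone operators in Banach spaces. *Nonlinear Anal.* **2012**, *75*, 742–750.
9. He, S.; Yang, C. Solving the variational inequality problem defined on intersection of finite level sets. *Abstr. Appl. Anal.* **2013**, *2013*, 942315.
10. Aoyama, K.; Kohsaka, F. Viscosity approximation process for a sequence of quasinonexpansive mappings. *Fixed Point Theory Appl.* **2014**, *2014*, 17.
11. Barros, P.; Guigues, V.; Behling, R.; Santos, L.-R. New operator designs for Halpern iterations with explicit rates under Hölder error bounds. arXiv:2601.14451.
12. Sulaver, E. Strong viscosity convergence and weight-dependent rates for countable W-mapping systems. arXiv:2612.42517.
13. Bauschke, H.H.; Combettes, P.L. *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*; Springer: New York, NY, USA, 2011.
14. Bruck, R.E.; Reich, S. Nonexpansive projections and resolvents of accretive operators in Banach spaces. *Houston J. Math.* **1977**, *3*, 459–470.
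15. Aoyama, K.; Kimura, Y.; Takahashi, W.; Toyoda, M. On a strongly nonexpansive sequence in Hilbert spaces. *J. Nonlinear Convex Anal.* **2007**, *8*, 471–489.
16. Browder, F.E. Semicontractive and semiaccretive nonlinear mappings in Banach spaces. *Bull. Am. Math. Soc.* **1968**, *74*, 660–665.
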